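\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\QS}{\underline{Q}(\mathbb{S}^{n-1})}
\newcommand{\Y}{\mathcal{Y}_2}
\begin{document}
\title{A direct proof of partial regularity for multiple-valued
Dirichlet minimizing maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Dirichlet minimizing $Q$-valued map from an $m$-dimensional ball into
a sphere is locally H\"older continuous outside a closed set of dimension
at most $m-3$. We give a short direct proof of this theorem of Zhu.
One comparison map shows that, in estimating the energy, any set of small
measure may be discarded. One outer variation then gives the energy decay,
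and one inner variation gives the dimension bound. The proof uses no
blow-up, no Luckhaus lemma, no induction on $Q$ and no tangent maps.
It does not assume Almgren's regularity theorem.
\end{abstract}

\tableofcontents

\section{Introduction}
Schoen and Uhlenbeck \cite{su} proved that an energy minimizing map from
an $m$-dimensional domain into a compact manifold is smooth outside a
closed set of dimension at most $m-3$. The map $x/|x|$ from $\R^3$ to
$\mathbb{S}^2$ shows that this bound is sharp. In their work on liquid
crystals, Hardt, Kinderlehrer and Lin \cite{hkl} found a convenient way to
build comparison maps into a sphere: ignore the constraint at first, and
then project from a well chosen center.

For multiple-valued functions into $\R^n$, Almgren \cite{af} proved that
Dirichlet minimizers are H\"older continuous in the interior. De Lellis
and Spadaro \cite{ds} later shortened his proof. Zhu \cite{zhu}, continuing
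work of C.-C.~Lin, considered multiple-valued maps into a sphere. His main
result is the following.

\begin{theorem}[\cite{zhu}, Theorem 1.3]\label{main}
Let $m,n\ge2$ and let $u\in\Y(\B_1^m(0),\QS)$ be strictly defined and
Dirichlet minimizing. There is a relatively closed set
$S\subset\B_1^m(0)$ of Hausdorff dimension at most $m-3$, empty if $m=2$,
such that $u$ is locally H\"older continuous on $\B_1^m(0)\setminus S$.
\end{theorem}

Hirsch \cite{hi} gave a second proof, valid for all compact targets.
Building on it, Hirsch, Stuvard and Valtorta \cite{hsv} showed that the
singular set is $(m-3)$-rectifiable. Both \cite{zhu} and \cite{hi} pass to
a limit twice. The first limit reduces the energy decay to Almgren's
theorem, and the second produces tangent maps for the dimension reduction.
Much of the work lies in showing that these limits are strong and
minimizing.

We prove Theorem \ref{main} without either limit. Write $E_r$ for the
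normalized energy on the ball $\B_r$. Our basic estimate, for $n\ge3$, is
\[
E_{1/2}\le\tfrac14E_1+C\int_{\B_1\setminus Z}|Du|^2
\qquad\text{for every set $Z$ of small measure.}
\]
We use it twice. First, $Z$ is the set where $u$ is far from its mean.
A bounded monotone vector field on the target controls the energy outside
$Z$ by the radial derivative, and the monotonicity formula turns this into
decay. Second, $Z$ is a thin tube around an $(m-2)$-plane. A dilation normal
to the plane controls the energy outside $Z$ by the derivatives along the
plane and along rays, and this yields the dimension bound. When $n=2$ the
map has harmonic phases and there are no singularities.

Several ingredients are borrowed. The projection lemma comes from
\cite{hkl,hl}, and it is applied to multiple-valued maps in \cite{zhu}.
Following a Caccioppoli inequality by the Sobolev--Poincar\'e inequality is
the first step of the reverse H\"older method \cite{gm}. The joint use of
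inner and outer variations goes back to \cite{af}, and the last step of
Section \ref{improve} is Widman's hole filling. Extracting almost invariant
directions from points where the energy is nearly constant in scale is the
idea behind quantitative stratification \cite{cn,nv,hsv}. A weighted bound
like \eqref{weighted}, also obtained from a normal dilation, appears in
Lee's recent work on stationary multiple-valued functions
\cite[\S1.2 and \S4]{lee}. The final covering argument is the standard one
\cite[\S3.4]{sl}. What is new, to my knowledge, is the decay argument based
on the field \eqref{field}, and the derivation of both halves of the theorem
from the one estimate above.

\section{Preliminaries}
We keep most of the notation of \cite{zhu}. The space of unordered
$Q$-tuples $\sum_l[[p_l]]$ of points of $\R^n$ is $\QQ$, with the metric
\[
\mathcal{G}\Big(\sum_l[[p_l]],\sum_l[[q_l]]\Big)^2
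=\min_{\pi}\sum_l|p_l-q_{\pi(l)}|^2 ,
\]
where $\pi$ runs over the permutations. The tuples of unit vectors form
$\QS$. Open balls in $\R^m$ are written $\B_r(y)$, and $\B_r=\B_r(0)$.
Unless otherwise indicated, constants depend only on $m,n,Q$.

\begin{theorem}[\cite{af}; \cite{ds}, \S2.1]
There are $N=N(n,Q)$ and Lipschitz maps $\xi:\QQ\to\R^N$ and
$\rho:\R^N\to\QQ$ such that $\rho\circ\xi$ is the identity.
\end{theorem}

The Sobolev space $\Y(\Omega,\QQ)$ consists of the maps $u$ with
$\xi\circ u\in W^{1,2}(\Omega,\R^N)$. We use its basic calculus
\cite[\S1.3 and \S2.2]{ds}. Such a map can be written $u=\sum_l[[u_l]]$
with $u_l$ measurable. It has an approximate differential $\sum_l[[Du_l]]$
almost everywhere, and the chain rule holds sheet by sheet. The energy
density $|Du|^2=\sum_l|Du_l|^2$ is comparable to $|D(\xi\circ u)|^2$.
For $v\in\R^m$ we write
$Du\cdot v=(Du_1\cdot v,\dots,Du_Q\cdot v)\in\R^{nQ}$ for the derivative
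along $v$, and $D_ju$ for the partial derivatives.

A strictly defined map takes its Lebesgue value wherever that value exists.
So it suffices to prove continuity for some representative of $u$.

A \emph{minimizer} is a map in $\Y(\Omega,\QS)$ whose energy cannot be
lowered, within this class, by a change on a compact subset of $\Omega$.
For $\overline{\B}_r(y)\subset\Omega$ we put
\[
E_r(y)=r^{2-m}\int_{\B_r(y)}|Du|^2,\qquad E_r=E_r(0).
\]
In local statements, $\Omega$ is understood to contain the closures of all
the balls that occur. If $u$ is a minimizer, so is $x\mapsto u(y+rx)$, and
its normalized energy on $\B_t$ is $E_{rt}(y)$.

\begin{theorem}[First variations; \cite{hi}, \S2]
Let $u$ be a minimizer. Let $X:\Omega\to\R^m$ and $\phi:\Omega\to\R$ be
Lipschitz with compact support, and let $Y:\R^n\to\R^n$ be smooth. Then
\begin{equation}\label{inner}
\int\Big(|Du|^2\operatorname{div}X
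-2\sum_{i,j}\langle D_iu,D_ju\rangle D_iX^j\Big)=0,
\end{equation}
\begin{equation}\label{outer}
\int\phi\sum_{j,l}\langle D_ju_l,DY(u_l)D_ju_l\rangle
=\int\sum_l\big\langle\phi|Du_l|^2u_l-Du_l\cdot\nabla\phi,\,Y(u_l)\big\rangle,
\end{equation}
and, for $0<r<R$,
\begin{equation}\label{mono}
E_R(y)-E_r(y)=2\int_{\B_R(y)\setminus\B_r(y)}
\frac{|Du\cdot(x-y)|^2}{|x-y|^m}\,dx .
\end{equation}
\end{theorem}

\begin{remark}
These are the same computations as for $Q=1$. For smooth $X$ and $\phi$,
differentiate at $t=0$ the energies of
\[
u(x+tX(x))\qquad\text{and}\qquad
\sum_l\Big[\Big[\frac{u_l+t\phi Y(u_l)}{|u_l+t\phi Y(u_l)|}\Big]\Big],
\]
using $\langle u_l,D_ju_l\rangle=0$ for the second. This gives
\eqref{inner} and \eqref{outer}, and Lipschitz $X,\phi$ follow by
mollification. Taking for $X$ radial cutoffs of $x-y$ gives
$\frac{d}{dr}E_r(y)=2r^{-m}\int_{\partial\B_r(y)}|Du\cdot(x-y)|^2$
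for almost every $r$, which is \eqref{mono}.
\end{remark}

By \eqref{mono}, $E_r(y)$ is nondecreasing in $r$, so the density
$\Theta(y)=\lim_{r\downarrow0}E_r(y)$ exists. Besides the Poincar\'e and
Sobolev inequalities, we need two classical facts about single-valued
functions. The second is used only for $n=2$.

\begin{theorem}[Morrey; see \cite{sl}, Chapter 1]\label{morrey}
Let $f\in W^{1,2}(\Omega)$, $0<\alpha<1$ and $M,R>0$. If
$\int_{\B_r(y)}|Df|^2\le Mr^{m-2+2\alpha}$ for all $y$ near $x$ and all
$r\le R$, then $f$ has a $C^{0,\alpha}$ representative near $x$.
\end{theorem}

\begin{theorem}[\cite{bz}; see also \cite{bbm}]\label{lift}
Every map in $W^{1,2}(\B_1,\mathbb{S}^1)$ has the form $e^{i\psi}$ with
$\psi\in W^{1,2}(\B_1,\R)$.
\end{theorem}

\section{Some Remarks on the Earlier Proofs}
The obstacle to a blow-up is that $Q$-tuples cannot be subtracted. Zhu
therefore blows up only where the averages of $u$ have the form $Q[[b]]$,
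and treats the other points by Lin's induction on $Q$. Hirsch's proof, the
simplest I know of, avoids this case distinction. It rests on
\begin{enumerate}
\item a Luckhaus lemma for $Q$-valued maps;
\item a concentration compactness lemma, which separates clusters of sheets
that drift apart in the blow-up;
\item strong convergence and minimality of the blow-up;
\item Almgren's H\"older theorem, applied to the limit;
\item compactness of minimizing maps, tangent maps and their stratification.
\end{enumerate}
None of these is used below. The field \eqref{field} treats all sheets at
once, whatever their mutual distances, so there is nothing to subtract or to
separate. We do not recover the additional conclusions of \cite{hi}, namely
general targets and an exponent independent of $n$.

The projection argument, here as in \cite[\S5]{zhu}, needs $|z|^{-2}$ to be
locally integrable in $\R^n$. This fails for $n=2$, so we begin with that
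case.

\section{Maps into the Circle}
\begin{theorem}\label{circle}
If $u\in\Y(\B_1,\underline{Q}(\mathbb{S}^1))$ is a minimizer, then
$u=\sum_l[[e^{i\theta_l}]]$ almost everywhere, with
$\theta_1,\dots,\theta_Q$ harmonic. Hence Theorem \ref{main} holds for $n=2$
with $S=\emptyset$.
\end{theorem}
\begin{proof}
Let $\Sigma\subset\underline{Q}(\mathbb{S}^1)$ be the compact set of tuples
of unit complex numbers with product $1$. Given $T\in\Sigma$, list all the
real arguments of its points, with multiplicity, as a nondecreasing sequence
$(t_j)_{j\in\mathbb{Z}}$. Then $t_{j+Q}=t_j+2\pi$. The sum $t_1+\dots+t_Q$
lies in $2\pi\mathbb{Z}$, and shifting the index by one changes it by $2\pi$.
So exactly one indexing makes the sum zero. This defines functions
$t_1,\dots,t_Q$ on $\Sigma$ with $T=\sum_l[[e^{it_l(T)}]]$.

These functions are Lipschitz. Indeed, fix $T_0\in\Sigma$ and choose
$c\in\R$ so that $e^{ic}$ is not a point of $T_0$. For $T$ near $T_0$, the
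$Q$ arguments in $(c,c+2\pi)$, taken in increasing order, are Lipschitz
functions of $T$. Their sum lies in $2\pi\mathbb{Z}$, so it is constant near
$T_0$, and so is the shift of index that makes it zero. Thus the $t_l$ are
locally Lipschitz on a compact space, hence Lipschitz.

The product $u_1\cdots u_Q$ is a Lipschitz function of $u$. By Theorem
\ref{lift} it equals $e^{iQ\psi}$ with $\psi\in W^{1,2}$. The map
$v=\sum_l[[e^{-i\psi}u_l]]$ is a Lipschitz function of $(\psi,u)$ with values
in $\Sigma$. Therefore $\theta_l=\psi+t_l(v)$ belongs to $W^{1,2}$, and
$u=\sum_l[[e^{i\theta_l}]]$. The energy of any map of this form is
$\sum_l\int|D\theta_l|^2$. Varying one $\theta_l$ at a time shows that each
is harmonic.
\end{proof}

\section{Hybrid Inequality}
For the rest of the paper $n\ge3$.

\begin{lemma}[after \cite{hkl,hl}]\label{proj}
Let $B$ be a ball and $h\in\Y(B,\QQ)$. There is $w\in\Y(B,\QS)$ such that
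$w(x)=h(x)$ whenever $h(x)\in\QS$, and $\int_B|Dw|^2\le C\int_B|Dh|^2$.
\end{lemma}
\begin{proof}
For $a,z\in\R^n$ with $|a|<1/2$ and $z\ne a$, let $P_a(z)$ be the point
where the ray from $a$ through $z$ meets $\mathbb{S}^{n-1}$. The map $P_a$
is smooth, fixes the sphere pointwise, and satisfies $|DP_a(z)|\le C/|z-a|$.
Since $n\ge3$, we have $\int_{|a|<1/2}|z-a|^{-2}\,da\le C$ for every $z$.
By Fubini's theorem we can choose $a$ so that $h_l\ne a$ almost everywhere,
for each $l$, and
\[
\int_B\sum_l\frac{|Dh_l|^2}{|h_l-a|^2}\le C\int_B|Dh|^2 .
\]
Put $w=\sum_l[[P_a(h_l)]]$. To justify the chain rule, take a smooth
$\zeta$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The smooth
maps $\zeta(k|z-a|)P_a(z)$ have derivative at most $C/|z-a|$, uniformly in
$k$. Applied to the sheets of $h$, they give uniformly bounded maps $w_k$,
with energy at most $C\int_B|Dh|^2$, that tend to $w$ almost everywhere.
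Weak lower semicontinuity, applied to $\xi\circ w_k$, finishes the proof.
\end{proof}

\begin{theorem}[Hybrid Inequality]\label{hybrid}
There are positive constants $\sigma$ and $C$ such that, for every minimizer
$u$ and every measurable $Z\subset\B_1$ with $|Z|\le\sigma$,
\[
E_{1/2}\le\tfrac14E_1+C\int_{\B_1\setminus Z}|Du|^2 .
\]
\end{theorem}
\begin{proof}
Let $f=\xi\circ u$ and let $\bar f$ be its mean over $\B_1$. Divide
$\B_1\setminus\B_{1/2}$ into $k$ concentric shells of equal width. One of
them, say $\B_t\setminus\B_r$, carries energy at most $E_1/k$. Take a smooth
$\chi$ with $0\le\chi\le1$ and $|D\chi|\le4k$, equal to $0$ on $\B_r$ and to
$1$ near $\partial\B_t$. The map
\[
h=\rho\big(\bar f+\chi(f-\bar f)\big)
\]
is constant on $\B_r$ and equals $u$ near $\partial\B_t$. Lemma \ref{proj}
turns it into a competitor for $u$ on $\B_t$, so
\[
E_{1/2}\le C\int_{\B_t}|Dh|^2
\le\frac Ck E_1+Ck^2\int_{\B_1}|f-\bar f|^2 .
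\]
Let $q=2m/(m+2)$. The Sobolev--Poincar\'e inequality, followed by H\"older's
inequality on $Z$ and on its complement, gives
\[
\|f-\bar f\|_{L^2(\B_1)}\le C\|Du\|_{L^q(\B_1)}
\le C|Z|^{1/m}E_1^{1/2}+C\|Du\|_{L^2(\B_1\setminus Z)} .
\]
Hence, with $C$ independent of $k$ and $\sigma$,
\[
E_{1/2}\le C\Big(\frac1k+k^2\sigma^{2/m}\Big)E_1
+Ck^2\int_{\B_1\setminus Z}|Du|^2 .
\]
Choose first $k$ large and then $\sigma$ small.
\end{proof}

No other comparison map will be needed.

\section{Energy Improvement}\label{improve}
\begin{theorem}[Energy Improvement]\label{step}
There are constants $\epsilon>0$ and $\gamma\in(\frac12,1)$ such that every
minimizer with $E_2<\epsilon$ satisfies $E_{1/2}\le\gamma E_2$.
\end{theorem}
\begin{proof}
We may assume $E_2>0$. With $f$ and $\bar f$ as above, let
$T=\rho(\bar f)=\sum_i[[p_i]]$. Since $u=\rho\circ f$, Poincar\'e's
inequality gives $\int_{\B_1}\mathcal{G}(u,T)^2\le CE_1\le CE_2$.
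So for a large constant $K$ and $s=K\sqrt{E_2}$, the set
\[
Z=\{x\in\B_1:\mathcal{G}(u(x),T)>s\}
\]
has measure at most $\sigma$. Define $Y:\R^n\to\R^n$, one coordinate at a
time, by
\begin{equation}\label{field}
Y^\nu(z)=s\sum_{i=1}^Q\arctan\frac{z^\nu-p_i^\nu}{s},\qquad\nu=1,\dots,n .
\end{equation}
Then $|Y|\le Cs$, and $DY(z)$ is a diagonal matrix with positive diagonal
entries. If $z$ is within distance $s$ of some $p_i$, all these entries are
at least $1/2$. For $x\in\B_1\setminus Z$, this is the case at each of the
points $z=u_l(x)$.

Use this $Y$ in \eqref{outer}, with $\phi=\min\{1,(2-|x|)_+\}$. The integrand
on the left is nonnegative everywhere, and it is at least $\frac12|Du|^2$ on
$\B_1\setminus Z$. Since $\nabla\phi$ is radial, the Cauchy--Schwarz
inequality and \eqref{mono} give
\begin{align*}
\frac12\int_{\B_1\setminus Z}|Du|^2
&\le Cs\int_{\B_2}|Du|^2+Cs\int_{\B_2\setminus\B_1}|Du\cdot x|\\
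&\le Cs\Big(E_2+\sqrt{E_2-E_{1/2}}\Big).
\end{align*}
Insert this in Theorem \ref{hybrid} and recall that $s=K\sqrt{E_2}$:
\[
E_{1/2}\le\tfrac14E_2+CE_2^{3/2}+C\sqrt{E_2\,(E_2-E_{1/2})} .
\]
For small $\epsilon$ the second term is at most $\frac18E_2$. By Young's
inequality the third is at most $\frac18E_2+C_1(E_2-E_{1/2})$. Thus
$(C_1+1)E_{1/2}\le(C_1+\frac12)E_2$, and we take
$\gamma=(C_1+\frac12)/(C_1+1)$.
\end{proof}

\section{Energy Decay}
Fix $\epsilon$ and $\gamma$ as in Theorem \ref{step}, and define
$\alpha\in(0,\frac14)$ by $\gamma=4^{-2\alpha}$.

\begin{theorem}[Energy Decay]\label{decay}
Let $u$ be a strictly defined minimizer on $\B_1$. If $E_R(y)<\epsilon$, then
\begin{equation}\label{power}
E_r(y)\le(4r/R)^{2\alpha}\epsilon\qquad\text{for }0<r\le R .
\end{equation}
The set $S=\{y\in\B_1:\Theta(y)\ge\epsilon\}$ is relatively closed, and $u$
is locally $C^{0,\alpha}$ on $\B_1\setminus S$. If $m=2$, then
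$S=\emptyset$.
\end{theorem}
\begin{proof}
Rescaling and iterating Theorem \ref{step} gives
$E_{4^{-j}R}(y)\le\gamma^j\epsilon$ for all $j\ge0$. Then \eqref{power}
follows by monotonicity. If $x\notin S$, then $E_R(x)<\epsilon$ for some $R$,
and by continuity $E_R(y)<\epsilon$ for all $y$ near $x$. These points lie
outside $S$ and satisfy \eqref{power}. So $S$ is relatively closed, and
Theorem \ref{morrey} applies to $\xi\circ u$ near $x$. If $m=2$, then
$\Theta\equiv0$ because $|Du|^2$ is integrable.
\end{proof}

\begin{remark}
For minimizers into $\QQ$, with no constraint, Lemma \ref{proj} is not needed
and the term $\phi|Du_l|^2u_l$ is absent from \eqref{outer}. The same proof
then requires no smallness of the energy. So it also proves Almgren's
interior H\"older continuity, with an exponent depending on $m,n,Q$.
\end{remark}

\section{Dimension of the Singular Set}
In this section $m\ge3$.

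\subsection{Almost Invariant Directions}
For a subspace $V\subset\R^m$ with orthonormal basis $(e_i)$, put
$|D_Vu|^2=\sum_i|Du\cdot e_i|^2$.

\begin{lemma}\label{tube}
For every minimizer $u$ and every subspace $V$ of dimension $m-2$,
\[
E_{1/2}\le\tfrac14E_1+C\int_{\B_1}\big(|D_Vu|^2+|Du\cdot x|^2\big).
\]
\end{lemma}
\begin{proof}
Let $x'$ be the orthogonal projection of $x$ onto the two-dimensional space
$V^\perp$. Take $X=\phi x'$ with $\phi=(1-|x|^2)_+$. In $\B_1$ we have
$\operatorname{div}X=2\phi-2|x'|^2$ and
\[
\sum_{i,j}\langle D_iu,D_ju\rangle D_iX^j
=\phi\big(|Du|^2-|D_Vu|^2\big)-2\langle Du\cdot x,Du\cdot x'\rangle .
\]
The terms $\phi|Du|^2$ cancel in \eqref{inner}, which becomes
\[
\int_{\B_1}|x'|^2|Du|^2
=\int_{\B_1}\big(\phi|D_Vu|^2+2\langle Du\cdot x,Du\cdot x'\rangle\big).
\]
Since $2\langle Du\cdot x,Du\cdot x'\rangle
\le2|Du\cdot x|^2+\frac12|x'|^2|Du|^2$, we obtain
\begin{equation}\label{weighted}
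\int_{\B_1}|x'|^2|Du|^2\le\int_{\B_1}\big(2|D_Vu|^2+4|Du\cdot x|^2\big).
\end{equation}
Choose a constant $\tau>0$ so that $Z=\{x\in\B_1:|x'|<\tau\}$ has measure at
most $\sigma$. The energy on $\B_1\setminus Z$ is at most $\tau^{-2}$ times
the left side of \eqref{weighted}. Now apply Theorem \ref{hybrid}.
\end{proof}

\begin{lemma}\label{flat}
For each $\eta\in(0,1)$ there is $\delta=\delta(\eta,m,n,Q)>0$ with the
following property. Let $u$ be a minimizer on a neighborhood of
$\overline{\B}_3$. Suppose that $0\in F\subset\B_1$ and that
\[
\Theta(y)\ge\epsilon,\qquad E_2(y)-\Theta(y)\le\delta
\qquad\text{for all }y\in F .
\]
Then $F$ lies within distance $\eta$ of a subspace of dimension $m-3$.
\end{lemma}
\begin{proof}
For $y\in F$ we have $\B_1\subset\B_2(y)$, so \eqref{mono} gives
$\int_{\B_1}|Du\cdot(x-y)|^2\,dx\le2^m\delta$. This applies to $y=0$ as
well. Subtracting, we find
\[
\int_{\B_1}\big(|Du\cdot x|^2+|Du\cdot y|^2\big)\,dx\le C\delta
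\qquad\text{for all }y\in F .
\]
If the conclusion fails, we can pick $y_1,\dots,y_{m-2}\in F$ in turn, each
at distance more than $\eta$ from the span of its predecessors. Let $V$ be
their span. The Gram--Schmidt process expresses an orthonormal basis of $V$
in terms of the $y_i$, with coefficients bounded in terms of $\eta$ and $m$.
Hence $\int_{\B_1}|D_Vu|^2\le C(\eta)\delta$, and Lemma \ref{tube} yields
\[
\Theta(0)\le E_{1/2}\le\tfrac14\big(\Theta(0)+\delta\big)+C(\eta)\delta .
\]
For small $\delta$ this contradicts $\Theta(0)\ge\epsilon$.
\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}[Proof of Theorem \ref{main}]
By Theorems \ref{circle} and \ref{decay}, it remains to show, for $m,n\ge3$,
that $S=\{\Theta\ge\epsilon\}$ satisfies $\mathcal{H}^d(S)=0$ for each
$d>m-3$. Let $\eta\in(0,1)$, to be fixed below, and take $\delta$ from Lemma
\ref{flat}. By the definition of $\Theta$, the set $S$ is the union of the
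sets
\[
F_k=\{y\in S:\ |y|<1-3/k,\ E_{2/k}(y)-\Theta(y)\le\delta\},
\qquad k=4,5,\dots
\]

Let $y\in F_k$ and $r\le1/k$. By monotonicity, Lemma \ref{flat} applies to
$x\mapsto u(y+rx)$. It shows that $F_k\cap\B_r(y)$ lies within distance
$\eta r$ of an $(m-3)$-plane through $y$. Choose a maximal subset of
$F_k\cap\B_r(y)$ with mutual distances at least $\eta r$. The balls of radius
$\eta r/2$ about its points are disjoint and lie in a set of volume
$C(m)\eta^3r^m$. So it has at most $C_0\eta^{3-m}$ points, where
$C_0=C_0(m)$. By maximality, $F_k\cap\B_r(y)$ is covered by at most
$C_0\eta^{3-m}$ balls of radius $\eta r$ with centers in $F_k$.

Fix $\eta$ so that $C_0\eta^{3-m+d}\le1/2$. Starting from $r=1/k$ and
repeating the last step $j$ times, we cover $F_k\cap\B_{1/k}(y)$ by at most
$(C_0\eta^{3-m})^j$ balls of radius $\eta^j/k$. The $d$-th powers of their
radii add up to at most $2^{-j}$. Hence
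$\mathcal{H}^d(F_k\cap\B_{1/k}(y))=0$. Countably many such sets cover $S$,
so $\mathcal{H}^d(S)=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{af} F.~J. Almgren, Jr., \emph{Almgren's Big Regularity Paper},
World Scientific, 2000.
\bibitem{bz} F. Bethuel and X. Zheng, Density of smooth functions between two
manifolds in Sobolev spaces, \emph{J. Funct. Anal.} 80 (1988), 60--75.
\bibitem{bbm} J. Bourgain, H. Brezis and P. Mironescu, Lifting in Sobolev
spaces, \emph{J. Anal. Math.} 80 (2000), 37--86.
\bibitem{cn} J. Cheeger and A. Naber, Quantitative stratification and the
regularity of harmonic maps and minimal currents, \emph{Comm. Pure Appl.
Math.} 66 (2013), 965--990.
\bibitem{ds} C. De Lellis and E.~N. Spadaro, $Q$-valued functions revisited,
\emph{Mem. Amer. Math. Soc.} 211 (2011), no.~991.
\bibitem{gm} M. Giaquinta and G. Modica, Regularity results for some classes
of higher order non linear elliptic systems, \emph{J. Reine Angew. Math.}
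311/312 (1979), 145--169.
\bibitem{hkl} R. Hardt, D. Kinderlehrer and F.-H. Lin, Existence and partial
regularity of static liquid crystal configurations, \emph{Comm. Math. Phys.}
105 (1986), 547--570.
\bibitem{hl} R. Hardt and F.-H. Lin, Mappings minimizing the $L^p$ norm of
the gradient, \emph{Comm. Pure Appl. Math.} 40 (1987), 555--588.
\bibitem{hi} J. Hirsch, Partial H\"older continuity for $Q$-valued energy
minimizing maps, \emph{Comm. Partial Differential Equations} 41 (2016);
arXiv:1402.2651.
\bibitem{hsv} J. Hirsch, S. Stuvard and D. Valtorta, Rectifiability of the
singular set of multiple-valued energy minimizing harmonic maps,
\emph{Trans. Amer. Math. Soc.} 371 (2019); arXiv:1708.02116.
\bibitem{lee} S. Lee, Interior regularity for Dir-stationary multi-valued
maps, arXiv:2612.14962 (2026).
\bibitem{nv} A. Naber and D. Valtorta, Rectifiable-Reifenberg and the
regularity of stationary and minimizing harmonic maps, \emph{Ann. of Math.}
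185 (2017), 131--227.
\bibitem{su} R. Schoen and K. Uhlenbeck, A regularity theory for harmonic
maps, \emph{J. Differential Geom.} 17 (1982), 307--335.
\bibitem{sl} L. Simon, \emph{Theorems on Regularity and Singularity of Energy
Minimizing Maps}, Birkh\"auser, 1996.
\bibitem{zhu} W. Zhu, A regularity theory for multiple-valued Dirichlet
minimizing maps, arXiv:math/0608178 (2006).
\end{thebibliography}
\end{document}
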